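# Value Function Error in Any $W^{1,p}$ Norm Bounds the Suboptimality of Sampled Feedback Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Peet bounded the suboptimality of the Hamiltonian-minimizing controller by the $W^{1,\infty}$ error of the approximate value function, and showed that this controller has no such bound in $W^{1,p}$ for finite $p$. We show that sampled feedback has a bound for every $1\le p\le\infty$ and every initial state, for finite horizon problems with state-Lipschitz data and compact input set. If the data are also Lipschitz in time, an error $\varepsilon$ in state dimension $n$ gives suboptimality $O(\varepsilon^{p/(n+\max\{p,n\})})$. The exponent improves to $\theta=p/(n+\max\{p,n-1\})$ if, in addition, there are finitely many extreme inputs with distinct velocities and the error is bounded uniformly in time. These rates hold up to a logarithm when $p\in\{n-1,n\}$. Conversely, no deterministic controller that learns the future dynamics and running cost only through the approximate value function can guarantee an exponent above $\theta$. We also obtain the sharp constant in the original $W^{1,\infty}$ bound.

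## I. Introduction

Dynamic programming reduces a finite horizon Optimal Control Problem (OCP) to the Hamilton–Jacobi–Bellman (HJB) equation, whose solution is the Value Function (VF) $V^*$. A numerical method returns only a candidate $J\approx V^*$. It is therefore important to know in which norm, and how accurately, $V^*$ must be approximated to obtain a good controller.

Jones and Peet [1, Thm. 1], continuing [2], proved that the controller minimizing the Hamiltonian of $J$ has optimality gap at most $C\|J-V^*\|_{W^{1,\infty}}$. They require a regularity condition on $J$ and a well-posed closed loop. They also give candidates that converge in $W^{1,p}$, $p<\infty$, while the gap does not tend to zero. This leaves a difficulty. When $V^*$ has a kink, no sequence of $C^1$ candidates converges in $W^{1,\infty}$, although smooth approximation in $W^{1,p}$ is always possible.

Other continuous-time guarantees need pointwise information or more structure. Liu [3] bounds the gap by a pointwise HJB residual. For input-affine systems with quadratic input cost, Kunisch and Vásquez-Varas [4] give bounds that are uniform in the initial state when $V^*$ is $C^1$, and bounds in mean over initial states for mollifications of a semiconcave $V^*$.

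In discrete time, the gap is bounded by the uniform error [5], and by $L^p$ errors under conditions that prevent the state distribution from concentrating [6]. The corresponding one-step lookahead is the basis of semi-Lagrangian feedback [7] and of trajectory reconstruction [8], [9] (see [10, Sec. 4.5.3]). With time step $h$, summing its one-step errors gives a gap of order $h+\|J-V^*\|_{L^\infty}/h$ for Lipschitz data, an estimate we regard as known.

In this paper we ask for the largest exponent $a$ such that a $W^{1,p}$ error $\varepsilon$ guarantees a gap $O(\varepsilon^a)$ from every initial state. For data Lipschitz in time and state, Theorems 1 and 2 give the following exponents, up to a logarithm when $p\in\{n-1,n\}$.

| Range of $p$ | Attained, any compact input set | Attained, polyhedral OCP with error uniform in time | Cannot be exceeded by a deterministic causal rule |
|---|---|---|---|
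| $n<p\le\infty$ | $p/(p+n)$ | $p/(p+n)$ | $p/(p+n)$ |
| $n-1\le p\le n$ | $p/(2n)$ | $p/(p+n)$ | $p/(p+n)$ |
| $1\le p<n-1$ | $p/(2n)$ | $p/(2n-1)$ | $p/(2n-1)$ |

No semiconcavity of $V^*$ or continuity of $J$ is assumed. In view of the example in [1], the controller has to be changed, and we use two. The first adds space and time averaging to the lookahead of [5], [7]. The second switches input only when an average of $J$ along a line segment certifies the switch. This is what moves the threshold from $p=n$ to $p=n-1$. For the original controller, Proposition 3 gives a sharp inequality that implies [1, Thm. 1]. The optimal exponent for non-polyhedral problems with $p<n$ remains undetermined.

**Notation:** We write $|x|$ for the Euclidean norm, $|x|_1$ and $|x|_\infty$ for the sum and maximum norms, and $\mathbf e_i$ for the standard basis vectors. The open ball is $B_r(x)$, with $B_r:=B_r(0)$, and $a_+:=\max\{a,0\}$. We use $\|w\|_{W^{1,p}}:=\|w\|_{L^p}+\|\nabla w\|_{L^p}$. The mean of $w$ over $B_r(x)$ is $A_rw(x)$; on functions of $(t,x)$, $A_r$ acts in $x$. Exponents at $p=\infty$ are understood as limits. As in [1], $D^\pm J$ is the union of the Fréchet sub- and superdifferentials of $J$, and $\partial_CJ$ is its Clarke gradient.

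## II. Optimal Control Problems

The VF of the OCP $\{c,g,f,U,T\}$ is

$$V^*(t_0,x_0):=\inf_u\int_{t_0}^Tc(t,x(t),u(t))\,dt+g(x(T)),\qquad \dot x=f(t,x,u),\quad x(t_0)=x_0\in\mathbb R^n,$$

where the inputs $u$ are measurable with values in $U$. The following class contains the class of the same name in [1].

**Definition 1.** The OCP is of *class L* if $U$ is compact, $f$ and $c$ are continuous, $f,c,g$ are Lipschitz in $x$ with constants $\alpha_f,\alpha_c,\alpha_g$, and $|f|\le\beta_f(1+|x|)$, $|c|\le\beta_c(1+|x|)$.

Fix an initial state $x_0$ at time $0$ and set

$$R:=(1+|x_0|)e^{\beta_fT}-1,\qquad \Omega:=B_{R+2},\qquad M:=\max\{1,(\beta_f+\beta_c)(R+3)\}.$$

Then $|f|,|c|\le M$ for states in $\bar\Omega$. By Gronwall's inequality, all trajectories from $(0,x_0)$ stay in $\bar B_R$, and $V^*(t,\cdot)$ is Lipschitz with constant $\ell:=(\alpha_g+T\alpha_c)e^{\alpha_fT}$. We use the dynamic programming principle [11]:

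$$V^*(t,x)=\inf_u\Big\{\int_t^{t+s}c\,d\tau+V^*(t+s,x(t+s))\Big\},\qquad 0\le s\le T-t.\tag{1}$$

For an input $u$ with trajectory $x(\cdot)$ from $x_0$, define the loss up to time $t$ by

$$\rho_u(t):=\int_0^tc(\tau,x(\tau),u(\tau))\,d\tau+V^*(t,x(t))-V^*(0,x_0).$$

The optimality gap is $L(u,x_0):=\rho_u(T)$. Comparing $u$ with the competitors in (1) gives

$$0\le\rho_u(t+s)-\rho_u(t)\le Ks,\qquad K:=2M(1+\ell).\tag{2}$$

Let $\omega(s)$ be the supremum of $|f(t,x,u)-f(t',x,u)|+|c(t,x,u)-c(t',x,u)|$ over $|t-t'|\le s$, $x\in\bar\Omega$ and $u\in U$. This modulus is subadditive and tends to $0$ with $s$. Define also the compact convex set

$$F(t,x):=\operatorname{co}\{(f(t,x,u),c(t,x,u)):u\in U\}\subset\mathbb R^{n+1}.$$

**Definition 2.** A class L OCP is *time-Lipschitz* if $\omega(s)\le\alpha_ts$ for some $\alpha_t$. It is *polyhedral* if there are $u_1,\dots,u_d\in U$, $d\ge2$, and $\kappa>0$ such that, on $[0,T]\times\bar B_R$,

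$$F(t,x)=\operatorname{co}\{(f,c)(t,x,u_i):1\le i\le d\},\qquad |f(t,x,u_i)-f(t,x,u_j)|\ge\kappa\quad(i\ne j).$$

Switched systems with finitely many modes and everywhere distinct velocities are polyhedral. So are problems in which $f$ and $c$ are affine in $u$, $U$ is a polytope, and the input matrix is everywhere injective.

A controller with access to the entire OCP could ignore $J$ and solve the problem itself. To measure the information carried by $J$, we restrict access to future data.

**Definition 3.** A *synthesis rule* is a deterministic map from an OCP, an initial state and a candidate $J$ to an input. It has *preview* $\tau\ge0$ if, for every $t$, changing $c$ and $f$ only at times after $t+\tau$ leaves the input unchanged a.e. on $[0,t]$. A rule with preview $0$ is *causal*.

A rule may be tuned to $p$, to an error bound $\varepsilon$, and to given values of the constants in Definitions 1 and 2. Hamiltonian minimization, with any preprocessing of $J$, uses no future data.

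## III. Performance Bounds for Sampled Controllers

A *candidate* is a function $J\in L^1([0,T]\times\Omega)$ with $J(t,\cdot)\in W^{1,p}(\Omega)$ for every $t$. We measure its error $\mathcal E:=J-V^*$ by

$$E_p:=\int_0^T\|\nabla_x\mathcal E(t,\cdot)\|_{L^p(\Omega)}\,dt,\qquad \bar E_p:=\sup_{t\in[0,T]}\|\mathcal E(t,\cdot)\|_{W^{1,p}(\Omega)}.$$

Note that $E_p\le T\bar E_p$ and $E_p\le T^{1-1/p}\|\mathcal E\|_{W^{1,p}((0,T)\times\Omega)}$.

Both controllers use a step $h=T/N$, the times $t_k=kh$, the measured states $x_k=x(t_k)$, and the averaged candidate $\bar J:=A_{h^2}J$. Ties are broken by a fixed convention.

**Controller A.** For $k\le N-2$, choose $(v_k,\gamma_k)\in F(t_k,x_k)$ minimizing

$$\frac1h\int_h^{2h}\big[s\gamma+\bar J(t_k+s,x_k+sv)\big]\,ds.\tag{3}$$

On $[t_k,t_{k+1})$, apply a piecewise constant input for which the time average of $(f,c)(t_k,x_k,u(\cdot))$ is $(v_k,\gamma_k)$. On the last step apply a fixed input.

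The minimum exists because (3) is continuous in $(v,\gamma)$ by dominated convergence. By Carathéodory's theorem, $n+2$ pieces suffice for the input.

**Controller B** (polyhedral OCPs, tolerance $\eta>0$). Call $w\in[0,\infty)^d$ a *plan*; it allots time $w_i$ to the input $u_i$. For a function $W$, set

$$\Phi_k^W(w):=\int_0^{t_k}c\,dt+\sum_iw_i\,c(t_k,x_k,u_i)+W\Big(t_k+|w|_1,\ x_k+\sum_iw_if(t_k,x_k,u_i)\Big),$$

where the integral is the cost incurred so far. For $i\ne j$ define

$$Q_k(i,j):=\frac1h\int_0^h\Phi_k^{\bar J}\big(s\mathbf e_i+(3h-s)\mathbf e_j\big)\,ds,\qquad \Lambda_k:=Q_0(1,2)+Kh+(7k+3)\eta.$$

Start with $i_0=1$. For $k\le N-3d$, test whether some $j\ne i_k$ satisfies

$$Q_k(i_k,j)\le\Lambda_k+3\eta.\tag{4}$$

If so, let $i_{k+1}$ be such a $j$. Otherwise let $i_{k+1}=i_k$. Apply $u_{i_{k+1}}$ on $[t_k,t_{k+1})$. On the remaining steps apply $u_1$.

Both controllers are causal. Their inputs are piecewise constant, so the closed loop always has a unique solution.

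From now on, $C$, $h_0$ and $\varepsilon_0$ denote positive constants depending only on $n,p,T,|x_0|$, the constants in Definition 1, and those in Definition 2 when they are assumed. We state the main result now and prove it at the end of the section.

**Theorem 1.** *Let the OCP be of class L, let $1\le p\le\infty$, and let $J$ be a candidate. Put*

$$\theta_0:=\frac{p}{n+\max\{p,n\}},\qquad \theta:=\frac{p}{n+\max\{p,n-1\}}.$$

*(a) For $h\le h_0$, Controller A satisfies*

$$L(u,x_0)\le C\big(h+\omega(h)+\psi(h)E_p\big),\qquad \psi(h):=\begin{cases}h^{-n/p},&p>n,\\ h^{-1}\log(1/h),&p=n,\\ h^{1-2n/p},&p<n.\end{cases}$$

*(b) Suppose the OCP is time-Lipschitz and $E_p\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Then Controller A with $\varepsilon^{\theta_0}\le h\le2\varepsilon^{\theta_0}$ satisfies $L(u,x_0)\le C\varepsilon^{\theta_0}$, with an extra factor $\log(1/\varepsilon)$ if $p=n$.*

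*(c) Suppose the OCP is time-Lipschitz and polyhedral, and $\bar E_p\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Take $\varepsilon^\theta\le h\le2\varepsilon^\theta$. Then Controller A (if $p\ge n$), or Controller B with a suitable tolerance (if $p<n$), satisfies*

$$L(u,x_0)\le C\varepsilon^{\theta},$$

*with an extra factor $\log(1/\varepsilon)$ if $p\in\{n-1,n\}$.*

We begin by estimating the effect of freezing the data over a short time. Set

$$\eta_r:=(1+\ell)(1+M\alpha_f+M\alpha_c)\,r\,(r+\omega(r)).$$

**Lemma 1.** *Let $|\bar x|\le R$ and $0<r\le\min\{1/M,T-\bar t\}$. Suppose $\bar t\le t<t+s\le\bar t+r$ and $|x-\bar x|\le M(t-\bar t)$.*

*(i) Let $u$ be an input on $[t,t+s]$ with trajectory $y$ from $x$, and let $(v,\gamma)$ be the time average of $(f,c)(\bar t,\bar x,u(\cdot))$. Then*

$$\Big|\int_t^{t+s}c(\tau,y,u)\,d\tau+V^*(t+s,y(t+s))-s\gamma-V^*(t+s,x+sv)\Big|\le\eta_r.$$

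*(ii) We have*

$$\Big|V^*(t,x)-\min_{(v,\gamma)\in F(\bar t,\bar x)}\big\{s\gamma+V^*(t+s,x+sv)\big\}\Big|\le\eta_r.$$

*Proof.* The trajectory stays within $Mr\le1$ of $\bar x$. Along it, $f$ and $c$ differ from their values at $(\bar t,\bar x,u(\tau))$ by at most $\alpha_fMr+\omega(r)$ and $\alpha_cMr+\omega(r)$, respectively. Integrating, and using the Lipschitz constant $\ell$, proves (i). The time averages in (i) fill exactly the set $F(\bar t,\bar x)$, so (ii) follows from (i) and (1). ∎

The next result shows that Controller A is affected only by the local oscillation of the averaged error. Let

$$\operatorname{osc}_h(t):=\sup\big\{|A_{h^2}\mathcal E(t,y)-A_{h^2}\mathcal E(t,y')|:\ y,y'\in\bar B_{R+1},\ |y-y'|\le4Mh\big\}.$$

**Proposition 1.** *For a class L OCP and $2h\le\min\{1/M,T\}$, Controller A satisfies*

$$L(u,x_0)\le C(h+\omega(h))+\frac1h\int_0^T\operatorname{osc}_h(t)\,dt.$$

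*Proof.* Fix $k\le N-2$ and use Lemma 1 with $(\bar t,\bar x,r)=(t_k,x_k,2h)$. For $\zeta=(v,\gamma)\in F(t_k,x_k)$ write

$$\phi(s,\zeta):=s\gamma+V^*(t_k+s,x_k+sv)-V^*(t_k,x_k),\qquad \bar\phi(\zeta):=\frac1h\int_h^{2h}\phi(s,\zeta)\,ds.$$

Lemma 1(ii) at the point $(t_k+s,x_k+sv)$ gives

$$\phi(s,\zeta)\le\phi(s',\zeta)+\eta_{2h},\qquad 0\le s\le s'\le2h.\tag{5}$$

At the point $(t_k,x_k)$ it gives $\zeta^*$ with $\phi(2h,\zeta^*)\le\eta_{2h}$. Hence $\bar\phi(\zeta^*)\le2\eta_{2h}$.

Now $|\bar J-V^*-A_{h^2}\mathcal E|\le\ell h^2$, and any two rays in (3) stay within $4Mh$ of each other. Since $\zeta_k=(v_k,\gamma_k)$ minimizes (3),

$$\bar\phi(\zeta_k)\le\bar\phi(\zeta^*)+2\ell h^2+\frac1h\int_{t_{k+1}}^{t_{k+2}}\operatorname{osc}_h(t)\,dt.$$

By Lemma 1(i) and (5),

$$\rho_u(t_{k+1})-\rho_u(t_k)\le\phi(h,\zeta_k)+\eta_{2h}\le\bar\phi(\zeta_k)+2\eta_{2h}\le4\eta_{2h}+2\ell h^2+\frac1h\int_{t_{k+1}}^{t_{k+2}}\operatorname{osc}_h(t)\,dt.$$

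Sum over $k$, use $\eta_{2h}\le Ch(h+\omega(h))$, and bound the last step by (2). ∎

Controller B needs $\bar J$ to be accurate only in mean along segments. The idea is that, once the data are frozen, the order in which inputs are applied is irrelevant. A good plan that uses two inputs substantially therefore contains a whole segment of good smaller plans, which (4) detects. If no such segment is detected, the current input must still be good.

**Proposition 2.** *Let the OCP be polyhedral, $3dh\le\min\{1/M,T\}$ and $\eta\ge\eta_{3dh}$. Suppose that*

$$\frac1{|S|}\int_S|\bar J(t,\cdot)-V^*(t,\cdot)|\le\eta\tag{6}$$

*for every $t$ and every segment $S\subset\bar B_{R+1}$ of length $|S|\ge\kappa h$. Then Controller B satisfies $L(u,x_0)\le C(h+\eta/h)$.*

*Proof.* Write $\Phi_k:=\Phi_k^{V^*}$ and $V_0:=V^*(0,x_0)$, and order plans componentwise. For $k\le N-3d$ we have four facts.

- **(P1)** If $w\le w'$ and $|w'|_1\le3dh$, then $\Phi_k(w)\le\Phi_k(w')+\eta$.
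- **(P2)** For each $i$ there is $w\ge h\mathbf e_i$ with $|w|_1=3dh$ and $\Phi_k(w)\le\Phi_k(h\mathbf e_i)+\eta$.
- **(P3)** If $u_j$ is applied on $[t_k,t_{k+1})$, then $\Phi_{k+1}(h\mathbf e_j)\le\Phi_k(2h\mathbf e_j)+2\eta$.
- **(P4)** $Q_k(i,j)$ is within $\eta$ of $\frac1h\int_0^h\Phi_k(s\mathbf e_i+(3h-s)\mathbf e_j)\,ds$.

For (P1) and (P2), use Lemma 1(ii) with $(\bar t,\bar x,r)=(t_k,x_k,3dh)$. For (P1), apply it at the endpoint of $w$ and test the minimum with the convex weights $(w'-w)/|w'-w|_1$. For (P2), apply it at the endpoint of $h\mathbf e_i$ and write the minimizer as a convex combination of the $d$ generators of $F(t_k,x_k)$.

For (P3), Lemma 1(i) shows that both $\Phi_{k+1}(h\mathbf e_j)$ and $\Phi_k(2h\mathbf e_j)$ are within $\eta$ of the value of $V_0+\rho(t_{k+2})$ obtained by holding $u_j$ on $[t_k,t_{k+2}]$. For (P4), the endpoints of these plans run uniformly, at time $t_k+3h$, over a segment of length at least $\kappa h$, so (6) applies.

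We prove by induction that

$$\Phi_k(h\mathbf e_{i_k})\le\Lambda_k,\qquad 0\le k\le N-3d+1.\tag{7}$$

By Lemma 1(i) and (2), $-\eta\le\Phi_0(w)-V_0\le K|w|_1+\eta$ whenever $|w|_1\le3h$. With (P4), this gives

$$\Phi_0(h\mathbf e_1)\le V_0+Kh+\eta\le\Lambda_0\le V_0+4Kh+5\eta.\tag{8}$$

So (7) holds for $k=0$. Assume it for some $k\le N-3d$, and put $i=i_k$.

Suppose first that the controller switches to $j$. Since $2h\mathbf e_j\le s\mathbf e_i+(3h-s)\mathbf e_j$ for all $s\in[0,h]$, (P1), (P4) and (4) give

$$\Phi_k(2h\mathbf e_j)\le Q_k(i,j)+2\eta\le\Lambda_k+5\eta.$$

Suppose instead that no index passes the test. Take $w$ from (P2), so that $\Phi_k(w)\le\Lambda_k+\eta$. Some coordinate satisfies $w_j\ge3h$. If $j\ne i$, then $s\mathbf e_i+(3h-s)\mathbf e_j\le w$ for all $s\in[0,h]$. By (P1) and (P4), $Q_k(i,j)\le\Lambda_k+3\eta$, a contradiction. Thus $w_i\ge3h$, and (P1) gives $\Phi_k(2h\mathbf e_i)\le\Lambda_k+2\eta$.

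In both cases (P3) yields $\Phi_{k+1}(h\mathbf e_{i_{k+1}})\le\Lambda_k+7\eta=\Lambda_{k+1}$. This proves (7).

Finally, take $k=N-3d+1$. Lemma 1(ii) with $r=h$, together with (7) and (8), gives

$$\rho_u(t_k)=\Phi_k(0)-V_0\le\Lambda_k+\eta-V_0\le4Kh+(7N+6)\eta.$$

By (2), the remaining steps add at most $3dKh$. ∎

It remains to express the hypotheses of these propositions through Sobolev norms. The necessary estimates are in Lemma 2 (Appendix A).

**Proof of Theorem 1.**

*Part (a).* Lemma 2(i) gives $\operatorname{osc}_h(t)\le Ch\psi(h)\|\nabla_x\mathcal E(t,\cdot)\|_{L^p(\Omega)}$. Insert this in Proposition 1.

*Part (b).* Here $\omega(h)\le\alpha_th$ and $\varepsilon\le h^{1/\theta_0}$. Hence $\psi(h)\varepsilon\le h$ if $p\ne n$, and $\psi(h)\varepsilon\le h\log(1/h)$ if $p=n$. Apply (a).

*Part (c).* If $p\ge n$, then $\theta=\theta_0$ and $E_p\le T\varepsilon$, so the argument for (b) applies. Let $p<n$. By Lemma 2(iii) and $\varepsilon\le h^{1/\theta}$, the left side of (6) is at most

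$$\ell h^2+C\varepsilon h^{2-1/\theta}\le Ch^2,$$

with an extra factor $\log(1/h)$ if $p=n-1$. Also $\eta_{3dh}\le Ch^2$. Proposition 2 therefore applies with $\eta=Ch^2$, or with $\eta=Ch^2\log(1/h)$ if $p=n-1$, and gives the claim. ∎

## IV. Interpretation and Optimality of the Performance Bounds

The exponent $\theta$ is a limit on the information in $J$, and no other choice of causal rule removes it.

**Theorem 2.** *For each $n\ge1$ and $1\le p\le\infty$ there is $\nu>0$ with the following property. Let $0<\varepsilon\le\nu$ and take any synthesis rule with preview at most $\nu\varepsilon^\theta$. Then there are a time-Lipschitz polyhedral OCP, with $T=1$, $x_0=0$ and constants depending only on $n$, and a convex Lipschitz candidate $J$, such that*

$$\bar E_p\le\varepsilon,\qquad \|J-V^*\|_{W^{1,p}((0,1)\times\mathbb R^n)}\le\varepsilon,\qquad L(u,0)\ge\nu\varepsilon^\theta.$$

*Proof.* We place small cost bumps along the path chosen by the rule, in the manner of the resisting oracles of [12]. Part 1 constructs the bumps. Parts 2 and 3 embed them in two families of OCPs, and Part 4 chooses their positions.

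*Part 1: Bumps.* Write $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$. For an integer $N\ge1$, let $\delta=1/(20N)$, $I_k=[20k\delta,20(k+1)\delta]$ and $s_k=(20k+19)\delta$. Given centres $a_0,\dots,a_{N-1}\in\mathbb R$, define

$$\sigma(t,y):=\sum_{k=0}^{N-1}\Big(\delta-|t-s_k|-\tfrac19|y-a_k|\Big)_+.$$

Then $0\le\sigma\le\delta$, and $\sigma$ is 1-Lipschitz in each variable. The $k$-th term vanishes unless $t$ lies in the last $2\delta$ of $I_k$ and $|y-a_k|<9\delta$.

From $(t,y)$ with $t\in I_k$, define an *evasive path* as follows. Rest until the end of $I_k$. In each later interval $I_j$, move away from $a_j$ at speed $1/2$ for a time $18\delta$, and then rest. If $t$ is the left endpoint of $I_k$, evade in $I_k$ as well. The integral $G(t,y)$ of $\sigma$ along this path satisfies

$$G\le\delta^2,\qquad G=0\ \text{ if } |y-a_k|\ge9\delta\ \text{ or } t \text{ is an endpoint of } I_k.\tag{9}$$

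*Part 2: First family.* Take

$$U=[-1,1],\qquad \dot y=u,\quad \dot z=0,\qquad c=(\sigma(t,y)-|z|)_+,\qquad g=0,\qquad J=0.$$

This OCP is polyhedral with $d=\kappa=2$. By (9), $0\le V^*\le\delta^2$, and $V^*=0$ at the endpoints of each $I_k$. For $t\in I_k$, $V^*$ vanishes unless $|y-a_k|<9\delta$ and $|z|<\delta$.

By (1), $V^*(t,x)$ is the least cost over the rest of $I_k$. The dynamics commute with translations. The cost is 2-Lipschitz in $x$ and is active in $I_k$ for a time at most $2\delta$. Hence $|\nabla_xV^*|\le4\delta$, and (1) then gives $|\partial_tV^*|\le5\delta$. Both error norms in the theorem are therefore at most $C\delta^{1+n/p}$.

*Part 3: Second family* ($n\ge2$). Take $U=[-1,1]^n$, with components $u^1,\dots,u^n$, and

$$\dot y=u^n+\sum_{j<n}2^{-j-1}u^j,\qquad \dot z_j=\sigma(t,y)u^j,\qquad c=\sigma(t,y),\qquad g=J=|z|_\infty.$$

Distinct vertices of $U$ give values of $\dot y$ differing by at least $2^{1-n}$, so this OCP is polyhedral. Along every trajectory $\frac{d}{dt}|z|_\infty\ge-\sigma$, and thus $V^*\ge|z|_\infty$.

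For an upper bound, use $u^j=-\operatorname{sign}z_j$ until $z_j$ reaches $0$, and $u^j=0$ afterwards. Since $\sum_{j<n}2^{-j-1}<1/2$, we can choose $u^n$ so that $y$ follows the evasive path. The total cost is $G+(|z|_\infty-G)_+$. Therefore

$$0\le V^*-J\le(G(t,y)-|z|_\infty)_+.\tag{10}$$

In particular $V^*(0,0)=0$. By (9) and (10), at each time the error vanishes outside a set of measure $18\delta(2\delta^2)^{n-1}$. The error is Lipschitz in $(t,x)$ with a constant depending only on $n$, and its gradient vanishes a.e. on its zero set. Both error norms are therefore at most $C\delta^{(2n-1)/p}$.

*Part 4: Choice of centres.* Fix either family and a rule with preview at most $\delta$. Neither $J$ nor $g$ depends on the centres, and the data up to time $s_k-\delta$ do not depend on $a_k,\dots,a_{N-1}$. So the position $y(s_k-2\delta)$ produced by the rule depends only on $a_0,\dots,a_{k-1}$. We may thus define successively

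$$a_k:=y(s_k-2\delta).$$

In both families $|\dot y|\le3/2$. For $|t-s_k|\le\delta/2$ it follows that $|y(t)-a_k|\le9\delta/2$, and so $\sigma(t,y(t))\ge\delta/2-|t-s_k|$. Starting from $x_0=0$, the running cost equals $\sigma$ in both families. Also $g\ge0$ and $V^*(0,0)=0$. Hence

$$L(u,0)\ge N\delta^2/4=\delta/80.$$

Use the first family if $p\ge n-1$ and the second otherwise. The error is then at most $C\delta^{1/\theta}$. Choose the least $N$ for which this is at most $\varepsilon$. For small $\varepsilon$ we have $\delta\ge\frac12(\varepsilon/C)^\theta$, and the theorem follows with $\nu$ small enough. ∎

The two families explain the threshold $p=n-1$. The first hides the missing information in a ball of radius $\delta$, with gradient error of order $\delta$. The second hides it in a tube of length $\delta$ and width $\delta^2$, with gradient error of order one. The tube has the smaller $W^{1,p}$ size precisely when $p<n-1$.

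Propositions 1 and 2 use no derivatives of $J$, so they also apply to $L^p$ errors.

**Corollary 1.** *Let the OCP be of class L, and let $J\in L^1([0,T]\times\Omega)$ satisfy $J(t,\cdot)\in L^p(\Omega)$ for every $t$. For $h\le h_0$, Controller A satisfies*

$$L(u,x_0)\le C\Big(h+\omega(h)+h^{-1-2n/p}\int_0^T\|\mathcal E(t,\cdot)\|_{L^p(\Omega)}\,dt\Big).\tag{11}$$

*If the OCP is time-Lipschitz and polyhedral and $\sup_t\|\mathcal E(t,\cdot)\|_{L^p(\Omega)}\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$, then Controller B attains $L(u,x_0)\le C\varepsilon^{p/(2p+2n-1)}$. No causal rule guarantees a larger exponent on this class.*

*Proof.* Hölder's inequality gives $|A_{h^2}\mathcal E|\le Ch^{-2n/p}\|\mathcal E(t,\cdot)\|_{L^p}$, so Proposition 1 yields (11). By Lemma 2(ii) with $r=h^2$, the left side of (6) is at most $\ell h^2+C\varepsilon h^{-(2n-1)/p}$. Apply Proposition 2 with $h$ of order $\varepsilon^{p/(2p+2n-1)}$ and $\eta=Ch^2$.

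For optimality, use the second family above if $n\ge2$ and the first if $n=1$. The $L^p$ error is at most $C\delta^{2+(2n-1)/p}$ at every time, while the gap is at least $\delta/80$. ∎

By (11), any sequence of candidates converging in $L^1([0,T]\times\Omega)$ yields gaps tending to zero, provided $h\to0$ slowly enough. This holds for every class L OCP. Convergence in $L^1$ is the kind proved in [2] for sum-of-squares approximations.

Finally, we return to the controller of [1]. Let $H(t,x,u,q):=c(t,x,u)+q^\top f(t,x,u)$. The following result is proved in Appendix B.

**Proposition 3.** *Let the OCP be of class L, let $J$ be Lipschitz, and let $u$ be an input with trajectory $x$ from $x_0$. Suppose that for a.e. $t$ there is $(a,q)\in D^\pm J(t,x(t))$ with*

$$a+H(t,x(t),u(t),q)\le a'+H(t,x(t),v,q')\quad\text{for all }(a',q')\in\partial_CJ(t,x(t)),\ v\in U.\tag{12}$$

*Then*

$$L(u,x_0)\le\int_0^T\operatorname{diam}f(t,x(t),U)\;\|\nabla_x\mathcal E(t,\cdot)\|_{L^\infty(B_R)}\,dt.\tag{13}$$

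In [1], candidates satisfy $D^\pm J=\partial_CJ$ and the controller minimizes $a+H$ over $D^\pm J\times U$, so (12) holds. Since the diameter is at most $2\beta_f(1+R)$, (13) implies [1, Thm. 1]. It also shows that the errors in $J$ itself and in $\partial_tJ$ play no role, and that input-independent drift does not enter the diameter.

## V. Examples

**Example 1.** Let $n=1$, $c=0$, $g(x)=x$, $f=xu$, $U=[-1,1]$, $T=1$ and $x_0=1$. Then $V^*(t,x)=e^{t-1}x$ for $x\ge0$ and $V^*(t,x)=e^{1-t}x$ for $x\le0$. Jones and Peet [1, Sec. V] consider the candidates

$$J_r=V^*-100\,r^{0.9}\chi\big((x-0.75)/r\big),$$

where $\chi$ is the standard bump function. Their controller is trapped near $x=0.75$, and its gap does not vanish as $r\to0$.

For these candidates $E_2=Cr^{0.4}$. Theorem 1(b) with $p=2$ has $\theta_0=2/3$. Controller A, given the same $J_r$, therefore has gap $O(r^{4/15})$.

**Example 2.** Let $\dot x=u$, $U=[-1,1]$, $c=b(1+u)$, $g=0$ and $J=-\varepsilon x$, with $0<b<\varepsilon$. Then $V^*=0$, and Hamiltonian minimization selects $u=1$. The gap is $2bT$, while the right side of (13) is $2\varepsilon T$. Letting $b\uparrow\varepsilon$ shows that (13) cannot be improved by any constant factor.

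## VI. Conclusion

A small $W^{1,p}$ error in the value function, for any $p$, is enough to construct near-optimal sampled feedback from every initial state of a class L problem. Among deterministic causal rules for time-Lipschitz problems, the best exponent is $p/(p+n)$ when $p\ge n$. For polyhedral such problems with error bounded uniformly in time, it is $p/(n+\max\{p,n-1\})$ for all $p$.

Three questions remain open: the exponent for general input sets when $p<n$, which lies between $\theta_0$ and $\theta$; the necessity of the logarithms at $p=n-1$ and $p=n$; and whether randomized rules can do better.

## Appendix A: Averages of Sobolev Functions

The argument below adapts the usual proofs of the Morrey and trace inequalities, stopping at the scale $h^2$.

**Lemma 2.** *Let $0<h\le1/2$ and $w\in W^{1,p}(\Omega)$, and let $S\subset\bar B_{R+1}$ be a segment of length at least $\kappa h$.*

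*(i) If $y,y'\in\bar B_{R+1}$ and $|y-y'|\le4Mh$, then $|A_{h^2}w(y)-A_{h^2}w(y')|\le Ch\psi(h)\|\nabla w\|_{L^p}$.*

*(ii) For $\varphi\in L^p(\Omega)$ and $0<r\le1$,*

$$\frac1{|S|}\int_SA_r|\varphi|\le Cr^{-n/p}\min\{1,r/h\}^{1/p}\|\varphi\|_{L^p}.$$

*(iii) If $p<n$, then $\frac1{|S|}\int_S|A_{h^2}w|\le Ch^{2-1/\theta}\|w\|_{W^{1,p}}$, with an extra factor $\log(1/h)$ if $p=n-1$.*

*Proof.* Write $A_rw(y)$ as the mean of $w(y+r\xi)$ over $\xi\in B_1$. Differentiation and Hölder's inequality give, for $y\in\bar B_{R+1}$ and $0<r<1$,

$$|\partial_rA_rw(y)|,\ |\nabla A_rw(y)|\ \le\ A_r|\nabla w|(y)\ \le\ Cr^{-n/p}\|\nabla w\|_{L^p}.\tag{14}$$

(i) Increase the radius from $h^2$ to $h$ at $y$, move the centre to $y'$, and decrease the radius again. By (14), the total change is at most

$$C\|\nabla w\|_{L^p}\Big(\int_{h^2}^hr^{-n/p}\,dr+h^{1-n/p}\Big)\le Ch\psi(h)\|\nabla w\|_{L^p}.$$

(ii) The case $p=\infty$ is immediate. Otherwise, note that a ball of radius $r$ meets $S$ in length at most $\min\{|S|,2r\}$. By Jensen's inequality and Fubini's theorem,

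$$\Big(\frac1{|S|}\int_SA_r|\varphi|\Big)^p\le\frac1{|S|}\int_SA_r(|\varphi|^p)\le\frac{\min\{1,2r/|S|\}}{|B_r|}\|\varphi\|_{L^p}^p.$$

(iii) By (14), $|A_{h^2}w|\le A_1|w|+\int_{h^2}^1A_r|\nabla w|\,dr$. By (ii), the mean of this over $S$ is at most

$$C\|w\|_{W^{1,p}}\Big(1+h^{-1/p}\int_{h^2}^hr^{-(n-1)/p}\,dr+\int_h^1r^{-n/p}\,dr\Big).$$

Since $p<n$, the first and last terms are $O(h^{1-n/p})$, and $h^{1-n/p}\le h^{2-1/\theta}$. The middle term is $O(h^{1-n/p})$ if $p>n-1$, is $h^{1-n/p}\log(1/h)$ if $p=n-1$, and is $O(h^{2-(2n-1)/p})$ if $p<n-1$. In each case the power of $h$ is $2-1/\theta$. ∎

## Appendix B: The Hamiltonian-Minimizing Controller

**Proof of Proposition 3.** Let $\lambda(t):=\|\nabla_x\mathcal E(t,\cdot)\|_{L^\infty(B_R)}$. This is the Lipschitz constant of $\mathcal E(t,\cdot)$ on $\bar B_R$, and it is bounded and measurable in $t$.

Almost every $t\in(0,T)$ has the following properties: (12) holds; $\rho_u$ and $J(\cdot,x(\cdot))$ are differentiable at $t$; and $t$ is a Lebesgue point of $\lambda$ and of $(f,c)(\cdot,x(\cdot),u(\cdot))$. Fix such a $t$, and let $\mu$ be the left side of (12).

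Applying the inequality defining $D^+J$ or $D^-J$ along the trajectory, with time increments of both signs, gives $\frac d{dt}J(t,x(t))=a+q^\top\dot x(t)$. Hence, as $s\downarrow0$,

$$\int_t^{t+s}c(\tau,x,u)\,d\tau+J(t+s,x(t+s))-J(t,x(t))=s\mu+o(s).\tag{15}$$

Let $u'$ be any input on $[t,t+s]$, with trajectory $x'$ from $x(t)$. By Lebourg's mean value theorem, the increment of $J$ along a segment is the pairing of the displacement with a Clarke gradient at some point of that segment. Moreover, $\partial_CJ$ is upper semicontinuous. (See [13, Ch. 10] for both facts.) So there is $(a',q')\in\partial_CJ(t,x(t))$ with

$$J(t+s,x'(t+s))-J(t,x(t))=sa'+q'^\top(x'(t+s)-x(t))+o(s),$$

where the remainder is uniform in $u'$. Continuity of $f$ and $c$, together with (12), now gives

$$\int_t^{t+s}c(\tau,x',u')\,d\tau+J(t+s,x'(t+s))-J(t,x(t))\ge s\mu+o(s).\tag{16}$$

Choose $u'$ within $s^2$ of the infimum in (1). Subtracting (16) from (15) and using $V^*=J-\mathcal E$, we obtain

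$$\begin{aligned}\rho_u(t+s)-\rho_u(t)&\le\mathcal E(t+s,x'(t+s))-\mathcal E(t+s,x(t+s))+o(s)\\&\le s\,\lambda(t+s)\operatorname{diam}f(t,x(t),U)+o(s).\end{aligned}$$

Since $t$ is a Lebesgue point of $\lambda$, we have $\lambda(t+s)\to\lambda(t)$ along some sequence $s\downarrow0$. Thus $\dot\rho_u(t)\le\lambda(t)\operatorname{diam}f(t,x(t),U)$. The function $\rho_u$ is Lipschitz by (2), so integration proves (13). ∎
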